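# Non-Uniformity Speeds Up Multiclass Learning with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-uniform online learning, the regret bound may depend on the hypothesis $h$ with which the learner is compared. This freedom is known to make more classes learnable. We ask whether it can also improve the rate for a class that is already uniformly learnable. Under full supervision it cannot, but under bandit feedback it can. (1) Every class that is non-uniformly online learnable under bandit feedback has a learner with regret at most $c(h)\sqrt T$ for all $h$ and $T$. This rate is optimal, and improves on the previous bound of $c(h)+O(\sqrt T\log^{5/2}T)$. (2) Some class of finite bandit Littlestone dimension has uniform regret $\Theta(\sqrt{T\log T})$, even on i.i.d. data. Thus the $\sqrt T$ rate conjectured by Daniely and Helbertal [2013] fails in the uniform framework but holds for every learnable class in the non-uniform one. On the class in (2), only non-measurable learners achieve the faster rate.

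## 1 Introduction

Learning frameworks differ in what their guarantees may depend on. A *uniform* guarantee is the same for all hypotheses in a class $\mathcal H$. A *non-uniform* guarantee, in the sense of Benedek and Itai [1988], may vary with the hypothesis.

Anonymous [2025] studied non-uniform guarantees under *bandit feedback*. In each round of the online model, the learner sees an instance, predicts a label, and is told only whether it was right. That work showed that sublinear non-uniform regret is possible exactly when $\mathcal H$ is a countable union of classes of finite bandit Littlestone dimension. Its learner runs a uniform algorithm on larger and larger parts of the union. The uniform algorithm has regret $O(\sqrt{T\log T})$ [Raman et al., 2024], and the combination has regret $c(h)+O(\sqrt T\log^{5/2}T)$.

This is the usual way to build a non-uniform learner, and its guarantee is never better than that of the uniform algorithm inside it. The definition imposes no such limit. We therefore ask:

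> *Can a regret bound that depends on the hypothesis have a strictly faster rate than every uniform bound for the same, uniformly learnable, class?*

Under full supervision the answer is no. There the uniform regret is $O(\sqrt T)$ whenever it is sublinear [Alon et al., 2021, Ashkezari and Ben-David, 2026], and two hypotheses already force the rate $\sqrt T$. Under bandit feedback the answer is yes. Our contributions are the following.

- We show that every learnable class is a countable union of classes described by finitely many equality tests (Section 4).
- We give a learner with uniform regret $O(\sqrt T)$ for each such class, and deduce the optimal non-uniform rate for every learnable class (Section 5).
- We exhibit a class of finite dimension on which every uniform guarantee, and every measurable learner, loses a factor $\sqrt{\log T}$ (Appendix C).

### 1.1 Overview of the Main Results

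We use the formal model of Anonymous [2025], in which the sequence of examples is fixed in advance. Let $\mathrm{regret}(h,T)$ denote the supremum, over sequences of length $T$, of the learner's expected regret to $h$.

#### 1.1.1 The Optimal Non-Uniform Rate

A *key* is any function $\kappa$ on the instance space $\mathcal X$, and its *blocks* are the sets $\{x:\kappa(x)=v\}$. Take keys $\kappa_1,\dots,\kappa_k$ and a function $f_I:\mathcal X\to\mathcal Y$ for each $I\subseteq[k]$. A tuple $z=(z_1,\dots,z_k)$ of key values defines

$$I_z(x)=\{i:\kappa_i(x)=z_i\},\qquad h_z(x)=f_{I_z(x)}(x).$$

A *$k$-key class* is a set of such hypotheses $h_z$, with the keys and the functions $f_I$ fixed. For example, the indicators of $k$-element subsets of $\mathcal X$ form a $k$-key class.

**Theorem 1.1.** *For $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, the following are equivalent.*

1. *$\mathcal H$ is a countable union of classes of finite bandit Littlestone dimension.*
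2. *$\mathcal H$ is a countable union of key classes.*
3. *There are a bandit learner and a function $c:\mathcal H\to\mathbb N$ such that $\mathrm{regret}(h,T)\le c(h)\sqrt T$ for all $h\in\mathcal H$ and $T\ge1$.*

The rate is optimal whenever $|\mathcal H|\ge2$. Repeat an instance on which two hypotheses differ, and label it at random with one of their two values. The better hypothesis is then right $T/2+\Omega(\sqrt T)$ times in expectation, and the learner at most $T/2$ times.

The theorem also gives bounds in additive form. For any $r\ge0$ with $r(T)/\sqrt T\to\infty$, the same learner has regret at most $c'(h)+r(T)$.

The main algorithmic step is a uniform result.

**Theorem 1.2.** *For every $k$ there is a constant $C_k$ with the following property. For every $k$-key class and every horizon $T$, some bandit learner has regret at most $C_k\sqrt T$ to every hypothesis in the class.*

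This learner pays for exploration from accounts that receive about $\sqrt T$ units in total, at random times. If an alternative prediction rule gains a large advantage, then at many moments a single unit would fund its exploration without ever running out. These moments are fixed in advance, so a random payment is likely to hit one. An account that grows large then pays for learning one block recursively.

#### 1.1.2 Examples

Call a learner *measurable* if, for each history of predictions and feedback, its prediction probabilities are universally measurable functions of the instances seen.

**Proposition 1.3.** *There is a class $\{h_\theta\}$ with three labels and bandit Littlestone dimension at most $7$, Borel-parametrized by a compact group, with the following properties.*

1. *Every learner has $\sup_\theta\mathrm{regret}(h_\theta,T)\ge10^{-3}\sqrt{T\log T}$ for all large $T$.*
2. *For every measurable learner and Haar-almost every $\theta$, we have $\mathrm{regret}(h_\theta,T)\ge10^{-3}\sqrt{T\log T}$ for all large $T$.*
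3. *Some measurable learner has uniform regret $O(\sqrt{T\log T})$.*

Item 1 and Theorem 1.1 answer our question. Item 2 shows that the non-constructive step in our proof cannot be made measurable. This is already true of the earlier characterization of learnability:

**Proposition 1.4.** *Some Borel-parametrized class is a countable union of classes of bandit Littlestone dimension at most $1$, but no measurable learner has $\mathrm{regret}(h,T)=o(T)$ for all of its members $h$.*

## 2 Related Work

**Non-Uniform Learning.** Characterizations by countable unions are due to Benedek and Itai [1988] for binary PAC learning, Lu [2024] for binary online learning, and Anonymous [2025] for multiclass learning. The last two works determine the regret up to logarithmic factors.

**Bandit Feedback.** Daniely et al. [2011] introduced the bandit Littlestone dimension. For $K$ labels and Littlestone dimension $d$, Daniely and Helbertal [2013] proved the uniform bound $O(\sqrt{KdT\log(KT)})$ and conjectured that the logarithm can be removed. Proposition 1.3 is a counterexample. Raman et al. [2024] extended their upper bound to infinite label spaces.

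Random exploration at rate $T^{-1/2}$ goes back to apple tasting [Helmbold et al., 2000]. Lattimore [2015] studied guarantees that favour a default action. Zhang [2026] uses randomized tests of alternatives against oblivious adversaries to bound switching regret.

**Combining Learners.** Lemma 5.1 uses the idea of Agarwal et al. [2017] that negative regret to a base learner can pay for giving it less feedback. Foster et al. [2020] gave a version without logarithmic loss. We need our own version because our base learners have guarantees only on fixed sequences. Its weights use one learning rate per expert, as in Gaillard et al. [2014].

**Decompositions.** Boolean combinations of equality tests are studied in communication complexity [Hambardzumyan et al., 2023]. Lemma 4.1 combines long chains of retractions, in the style of Amir and Lindenstrauss [1968], with the absence of long half-graphs in Littlestone classes [Shelah, 1990]. A topological relative is the work of Bell and Marciszewski [2007] on scattered Eberlein compacta of small height.

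## 3 Notations, Definitions, and Preliminaries

The instance space $\mathcal X$ is arbitrary and the label space $\mathcal Y$ is countable. A sequence $(x_t,y_t)$ is fixed in advance. In round $t$ the learner sees $x_t$, draws an independent random seed, predicts $\hat y_t$, and observes $g_t(\hat y_t)$, where $g_t(y)=\mathbb I[y=y_t]$. Predictions are measurable in the seeds. As in the online model of Anonymous [2025], no measurability in the instances is required.

For a function $f$, abbreviate $g_t(f(x_t))$ to $g_t(f)$. Put

$$R_h(n)=\sum_{t\le n}\big(g_t(h)-g_t(\hat y_t)\big),\qquad \mathrm{regret}(h,T)=\sup_{(x_t,y_t)_{t\le T}}\mathbb E R_h(T).$$

Our recursion needs a guarantee that survives stopping.

**Definition 3.1** (Tame Class). Let $C\ge1$. A class $\mathcal H$ is *$C$-tame* if for each $T$ there is a learner with $\mathbb ER_h(\tau)\le C\sqrt T$ for every $h\in\mathcal H$, every sequence, and every stopping time $\tau\le T$ of the learner's seeds.

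Our learners call *copies* of other learners. A call passes the instance to the copy, plays its prediction, and returns the feedback. We may regard each copy as having its own independent list of seeds, of which each call uses one. The *outside randomness* of a copy is all other randomness, sampled in advance for all rounds.

**Lemma 3.2.** *Consider a copy of the horizon-$T$ learner for a $C$-tame class containing $h$. Suppose that the class and at most $T$ rounds $t_1<t_2<\cdots$ are determined by the outside randomness. Suppose also that, up to a stopping time $\tau$ of the whole process, the copy is called in exactly these rounds. Then the expected regret to $h$ over these calls is at most $C\sqrt T\,\Pr[\tau\ge t_1]$.*

*Proof.* Condition on the outside randomness, so that the copy faces a fixed sequence. The event $\{\tau\ge t_n\}$ is decided before round $t_n$, so it depends only on the first $n-1$ seeds of the copy. Hence the number of calls up to $\tau$ is a stopping time for the copy, and the event $\{\tau\ge t_1\}$ is deterministic. Apply Definition 3.1 and average. ∎

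Appendix A recalls the dimensions $\mathrm{Ldim}$ and $\mathrm{BLdim}$ and states the published facts that we use.

## 4 Decomposition into Key Classes

We begin with binary classes, which we view as families of sets.

**Lemma 4.1.** *Let $\mathcal C\subseteq2^{\mathcal X}$ have finite Littlestone dimension. Then there are countably many keys such that every member of $\mathcal C$ is a finite Boolean combination of their blocks.*

*Proof.* We use induction on the cardinal $\lambda=|\mathcal C|$, for all finite dimensions at once. If $\mathcal C$ is countable, take the indicators of its members as keys. Assume that $\lambda$ is uncountable.

**Approximations.** Let $\mathcal K$ be the closure of $\mathcal C$ in the compact space $\{0,1\}^{\mathcal X}$. It has the same finite traces as $\mathcal C$, and hence the same dimension. Every non-empty subset of $\mathcal K$ has an isolated point, since otherwise it could be split by instances indefinitely, giving arbitrarily deep shattered trees.

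Well-order $\mathcal K$ by repeatedly removing an isolated point of what remains. All final segments of this order are closed. By compactness, every non-empty closed subset of $\mathcal K$ has a largest element.

For $A\subseteq\mathcal X$ and $C\in\mathcal K$, let $r_A(C)$ be the largest member of $\mathcal K$ that agrees with $C$ on $A$. Define

$$\mathcal K_A=\{r_S(C):C\in\mathcal K,\ S\subseteq A\text{ finite}\}.$$

Then $|\mathcal K_A|\le|A|+\aleph_0$, and $A\mapsto\mathcal K_A$ commutes with increasing unions.

We claim that $r_A(C)\in\mathcal K_A$. Choose a finite $S\subseteq A$ that minimizes $r_S(C)$ in the well-order. Adding a point of $A$ to $S$ cannot increase $r_S(C)$, and so leaves it unchanged. Thus $r_S(C)$ agrees with $C$ on all of $A$, and equals $r_A(C)$. In particular, $\mathcal K_{\mathcal X}=\mathcal K$.

**A chain.** Call $A$ *saturated* if it meets every non-empty finite Boolean combination of members of $\mathcal K_A$. Adding witnesses in countably many steps extends any $A$ to a saturated set of size at most $|A|+\aleph_0$. Increasing unions of saturated sets are saturated.

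Enumerate $\mathcal C=\{C_\alpha:\alpha<\lambda\}$. Taking unions at limit stages, choose an increasing chain of saturated sets $(X_\alpha)_{\alpha<\lambda}$ with $|X_\alpha|\le|\alpha|+\aleph_0$ and $C_\alpha\in\mathcal K_{X_{\alpha+1}}$. Put

$$\mathcal D_\alpha=\{C\,\triangle\, r_{X_\alpha}(C):C\in\mathcal K_{X_{\alpha+1}}\},\qquad U_\alpha=\bigcup\mathcal D_\alpha.$$

Each member of $\mathcal D_\alpha$ is disjoint from $X_\alpha$. It also lies in $\mathcal D=\{C\triangle C':C,C'\in\mathcal K\}$, which has finite dimension by Fact A.2.

**Bounded overlap.** Suppose that $x\in D_i\in\mathcal D_{\alpha_i}$ for $\alpha_1<\dots<\alpha_m$. The set $D_1\cap\dots\cap D_j$ is a non-empty Boolean combination of members of $\mathcal K_{X_{\alpha_j+1}}$, so it contains some $x_j\in X_{\alpha_j+1}$. For $i>j$ we have $x_j\in X_{\alpha_i}$, and so $x_j\notin D_i$. Hence $x_j\in D_i$ if and only if $i\le j$. Binary search gives $\lfloor\log_2m\rfloor\le\mathrm{Ldim}(\mathcal D)$. Therefore there is a finite $M$ such that every instance lies in at most $M$ of the sets $U_\alpha$.

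**The keys.** Since $|\mathcal D_\alpha|<\lambda$, induction gives keys $(\kappa^\alpha_j)_{j\in\mathbb N}$ for $\mathcal D_\alpha$. For $i\le M$, let $\ell_i(x)$ be the $i$th smallest $\alpha$ with $x\in U_\alpha$, and put

$$\kappa_{i,j}(x)=\big(\ell_i(x),\,\kappa_j^{\ell_i(x)}(x)\big).$$

Both maps take the value $\bot$ if there is no such $\alpha$. Use as keys all $\ell_i$, all $\kappa_{i,j}$, and the indicators of the countably many members of $\mathcal K_{X_0}$. Let $\mathcal B$ be the Boolean algebra generated by their blocks. We have

$$U_\alpha=\bigcup_{i\le M}\{\ell_i=\alpha\},\qquad U_\alpha\cap\{\kappa^\alpha_j=v\}=\bigcup_{i\le M}\{\kappa_{i,j}=(\alpha,v)\}.$$

Members of $\mathcal D_\alpha$ are subsets of $U_\alpha$, so $\mathcal D_\alpha\subseteq\mathcal B$. Each member of $\mathcal K_{X_{\alpha+1}}$ is the symmetric difference of a member of $\mathcal K_{X_\alpha}$ and a member of $\mathcal D_\alpha$. Transfinite induction now gives $\mathcal K_{X_\alpha}\subseteq\mathcal B$ for all $\alpha$, and so $\mathcal C\subseteq\mathcal B$. ∎

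**Lemma 4.2.** *If $\mathrm{BLdim}(\mathcal H)=b<\infty$, then $\mathcal H$ is a countable union of key classes.*

*Proof.* By Fact A.1 there are functions $f_0,\dots,f_b$ such that $h(x)\in\{f_0(x),\dots,f_b(x)\}$ for all $h$ and $x$. Let $\mathcal C_l$ consist of the sets $\{x:h(x)=f_l(x)\}$ for $h\in\mathcal H$.

A Littlestone tree for $\mathcal C_l$ gives a bandit Littlestone tree for $\mathcal H$ of the same depth. At a node $x$, send the edge $f_l(x)$ to the subtree where $h(x)\ne f_l(x)$, and all other edges to the other subtree. Hence $\mathrm{Ldim}(\mathcal C_l)\le b$.

Apply Lemma 4.1 to each $\mathcal C_l$, and list the resulting keys as $\kappa_1,\kappa_2,\dots$, with each key repeated infinitely often. For each $h$ there are $k$ and $z_1,\dots,z_k$ such that all the sets $\{h=f_l\}$ are Boolean combinations of the blocks $\{\kappa_i=z_i\}$, $i\le k$. These sets cover $\mathcal X$, so on each cell $\{x:I_z(x)=I\}$ the hypothesis $h$ agrees with a single $f_{l(I)}$. Thus $h$ lies in the key class specified by $k$ and the table $I\mapsto l(I)$. There are countably many such specifications. ∎

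## 5 Adversarial Online Learning

### 5.1 Two Tools

The first tool combines learners. Its proof is in Appendix B.

**Lemma 5.1.** *Let $\mathcal H_i$ be $C_i$-tame for $i=1,2,\dots$. For each $T$ there is one learner such that, for every $i$, every $h\in\mathcal H_i$, every sequence and every stopping time $\tau\le T$,*

$$\mathbb ER_h(\tau)\le(50\cdot2^iC_i)^3\sqrt T.$$

*In particular, a union of two $C$-tame classes is $(200C)^3$-tame.*

The second tool describes a single account.

**Lemma 5.2.** *Let $L,u\ge1$ be integers, and fix $\xi_1,\dots,\xi_n\in\{-1,0,1\}$ with sum at least $L+u$. An account starts at $0$. In step $t$ it first receives one unit with probability $\alpha$, independently of other steps. If it is then positive, it changes by $\xi_t$. The account ends at $L$ or more with probability at least $1-(1-\alpha)^u$.*

*Proof.* Let $S_0=0,S_1,\dots,S_n$ be the partial sums. For $0\le\ell<u$, let $t_\ell<n$ be the last index at which the partial sum is $\ell$. These $u$ indices are distinct, and $S_t>\ell$ for $t>t_\ell$. If a unit arrives in step $t_\ell+1$, then by induction the account holds at least $1+S_t-\ell$ after every step $t>t_\ell$. It therefore ends above $L$. ∎

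### 5.2 Key Classes

*Proof of Theorem 1.2.* We show by induction that every $k$-key class is $C_k$-tame. A $0$-key class has at most one member, so we take $C_0=1$.

Let $k\ge1$. On a block $\{\kappa_i=v\}$, each $h_z$ belongs to one of two $(k-1)$-key classes, according to whether $z_i=v$. By Lemma 5.1, the restriction of the class to any block is $C$-tame, where $C=(200C_{k-1})^3$. Put $L=\lceil C\sqrt T\rceil$.

A *group* is a pair $\gamma=(I,v)$, where $\emptyset\ne I\subseteq[k]$ and $v$ is a tuple of key values indexed by $I$. For each $m\ge1$, the group has an account $W_{\gamma,m}$, initially $0$, and a *filter*. The filter consists of independent fair bits $b(i,w)$, one for each $i\notin I$ and each key value $w$, drawn when first needed. An instance $x$ *passes* the filter if $b(i,\kappa_i(x))=1$ for all $i\notin I$.

**Algorithm 1.** Keep a list of open blocks, initially empty. In round $t$:

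1. If $x_t$ lies in an open block, call the copy attached to the earliest such block and end the round. Otherwise the round is *free*.
2. Draw a uniformly random non-empty $I_t\subseteq[k]$, and select the group $\gamma=(I_t,(\kappa_i(x_t))_{i\in I_t})$. Draw an index $m\ge1$ with probability $1/(m(m+1))$.
3. With probability $T^{-1/2}$, add one unit to $W_{\gamma,m}$.
4. If $W_{\gamma,m}\ge1$ and $x_t$ passes the filter of $(\gamma,m)$, then *bet* by tossing a fair coin. On heads, predict $f_{I_t}(x_t)$ and add $g_t(f_{I_t})$ to the account. On tails, predict $f_\emptyset(x_t)$ and subtract $g_t(f_\emptyset)$. If there is no bet, predict $f_\emptyset(x_t)$.
5. If $W_{\gamma,m}\ge L$, open the block $\{\kappa_i=\kappa_i(x_t)\}$ for $i=\min I_t$. Attach to it a fresh copy of the horizon-$T$ learner for the restricted class.

Fix $h=h_z$, a sequence and a stopping time $\tau\le T$. Let $N$ be the number of blocks opened by time $\tau$. Then

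$$R_h(\tau)=\underbrace{\sum_{t\le\tau\text{ not free}}\big(g_t(h)-g_t(\hat y_t)\big)}_{R_1}-\underbrace{\sum_{t\le\tau\text{ free}}\big(g_t(\hat y_t)-g_t(f_\emptyset)\big)}_{R_2}+\underbrace{\sum_{t\le\tau\text{ free}}\big(g_t(h)-g_t(f_\emptyset)\big)}_{R_3}.$$

**The bets pay for the copies.** The copies affect neither the accounts nor the list of blocks. Lemma 3.2 therefore applies to each copy, and gives $\mathbb ER_1\le C\sqrt T\,\mathbb EN$.

In a bet, the change of the account and the corresponding term of $R_2$ both have conditional mean $\frac12(g_t(f_{I_t})-g_t(f_\emptyset))$. Accounts are non-negative. An account that opens a block is never selected again, so it keeps at least $L$ units. Step 3 adds at most $\sqrt T$ units in expectation. Hence $\mathbb ER_2\ge L\,\mathbb EN-\sqrt T$, and

$$\mathbb E[R_1-R_2]\le\sqrt T.\tag{1}$$

**Reduction to one group.** Split $R_3$ according to the value $I$ of $I_z(x_t)$. The part with $I=\emptyset$ vanishes. Fix $I\ne\emptyset$, and put

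$$\Delta_t=g_t(f_I)-g_t(f_\emptyset),\qquad B_n=\sum_{\substack{t\le n\text{ free}\\ I_z(x_t)=I_t=I}}\Delta_t.$$

Since $I_t$ is independent of the past, this part of $R_3$ has expectation $(2^k-1)\,\mathbb EB_\tau$. It suffices to bound $\mathbb E\max_{0\le n\le T}B_n$ by a constant times $\sqrt T$.

Sample all $I_t$ in advance. Give each group its own independent randomness, consisting of its filters and, for every round, an index, a payment and a coin. Let $\gamma=(I,(z_i)_{i\in I})$, and condition on all randomness other than that of $\gamma$.

Consider the auxiliary run in which the accounts of $\gamma$ are held at zero. This run is now deterministic. Let $Q$ be the set of its free rounds that select $\gamma$, and put

$$Q'=\{t\in Q:I_z(x_t)=I\},\qquad A_n=\sum_{t\in Q',\,t\le n}\Delta_t.$$

Let $\sigma\le\infty$ be the round in which $\gamma$ opens a block in the real run. Up to and including round $\sigma$, the two runs have the same free rounds. After it, no round with $I_z(x_t)=I$ is free in the real run. Therefore $B_n=A_{\min(n,\sigma)}$.

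**A large advantage opens a block.** For an integer $r\ge1$, let

$$u=r\lceil\sqrt T\rceil,\qquad M_r=2^{k+1}r(r+1)(L+2u).$$

We bound the probability that $\max_nB_n>M_r$. It is zero unless the fixed sequence $A$ reaches $M_r$. In that case let $n$ be the first index with $A_n=M_r$. The event then requires $\sigma>n$, and we bound $\Pr[\sigma>n]$ in three steps.

First, call a filter of $\gamma$ *good* if $b(i,z_i)=0$ for all $i\notin I$ and

$$\sum_{t\in Q',\ t\le n,\ x_t\text{ passes}}\Delta_t\ \ge\ 2^{-k}M_r.\tag{2}$$

Complementing all the bits $b(i,\cdot)$, for $i$ in any subset of $[k]\setminus I$, preserves the law of the filter. Each instance passes exactly one of the $2^{k-|I|}$ filters obtained in this way. Their sums add up to $M_r$, so one of them satisfies (2). Thus (2) has probability at least $2^{-k}$.

The sum in (2) does not involve the bits $b(i,z_i)$, so a filter is good with probability at least $4^{-k}$. Except with probability $(1-4^{-k})^r$, some filter with index $m\le r$ is good. Condition on the filters and fix such an $m$. No round of $Q\setminus Q'$ passes this filter.

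Second, for $t\in Q$ with $t\le n$, define $\xi_t$ as follows. If the index drawn is $m$ and $x_t$ passes filter $m$, let $\xi_t$ be the change that a bet would make with that round's coin. Otherwise let $\xi_t=0$. These variables are independent and lie in $\{-1,0,1\}$. By (2), their sum has mean at least

$$\frac{2^{-k}M_r}{2m(m+1)}\ge L+2u.$$

By Hoeffding's inequality, the sum is at least $L+u$ except with probability $\exp(-r^2/2)$.

Third, condition on indices and coins for which this holds, so that only the payments are random. If $\sigma>n$, then on the rounds of $Q$ up to $n$ with index $m$, the account $W_{\gamma,m}$ evolves as in Lemma 5.2 and stays below $L$. This has probability at most $(1-T^{-1/2})^u\le\exp(-r)$.

Altogether,

$$\Pr\big[\max_nB_n>M_r\big]\le\varepsilon_r:=(1-4^{-k})^r+\exp(-r^2/2)+\exp(-r).$$

Since $M_r=O(2^kr^3C\sqrt T)$, we obtain

$$\mathbb E\max_nB_n\le M_1+\sum_{r\ge1}M_{r+1}\varepsilon_r\le C'_k\sqrt T,$$

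where $C'_k$ depends only on $k$. Summing over $I$ and using (1) proves tameness with $C_k=1+4^kC'_k$. ∎

### 5.3 All Learnable Classes

*Proof of Theorem 1.1.* Lemma 4.2 shows that statement 1 implies statement 2.

Assume statement 2. By Section 5.2, $\mathcal H=\bigcup_i\mathcal H_i$ with each $\mathcal H_i$ tame. Lemma 5.1 gives constants $c_i$ and, for each horizon $n$, a learner with regret at most $c_i\sqrt n$ to $\mathcal H_i$ at all times up to $n$. Run these learners on consecutive periods of lengths $1,2,4,\dots$. For $h\in\mathcal H_i$,

$$\mathrm{regret}(h,T)\le c_i\sum_{j:\,2^j\le T}2^{j/2}\le4c_i\sqrt T.$$

Finally, assume statement 3. Each class $\{h:c(h)\le n\}$ has uniformly sublinear regret, and so has finite bandit Littlestone dimension by Fact A.1. ∎

**Remark.** The upper bounds never use that exactly one label is correct. They hold for arbitrary fixed rewards $g_t:\mathcal Y\to\{0,1\}$, and hence, by randomized rounding, for contextual bandits with rewards in $[0,1]$.

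## 6 Conclusion, Discussion, and Future Directions

Under bandit feedback, every non-uniformly learnable class with at least two members has optimal rate exactly $\sqrt T$. For some uniformly learnable classes this is strictly faster than the uniform rate.

The constants $c(h)$ are large, and by Proposition 1.3 they cannot be bounded in terms of the dimension of the class. The proof also relies on the sequence being fixed in advance, so it gives no guarantee against adaptive adversaries.

Two questions remain open here. Which classes have *uniform* regret $O(\sqrt T)$? Key classes do, and the class of Proposition 1.3 does not. And can the constant in Theorem 1.2 be made polynomial in $k$ when the number of labels is fixed?

## A Combinatorial Complexity Parameters

Consider complete rooted trees whose internal nodes carry instances and whose edges carry labels.

In a *Littlestone tree*, each internal node has two outgoing edges with distinct labels. A class shatters the tree if, along each root-to-leaf path, some hypothesis agrees with every edge label. In a *bandit Littlestone tree*, each internal node has one outgoing edge for each label. A class shatters it if, along each path, some hypothesis disagrees with every edge label.

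The dimensions $\mathrm{Ldim}$ and $\mathrm{BLdim}$ are the suprema of the depths of shattered trees of the two kinds.

**Fact A.1** (Daniely et al., 2011; Raman et al., 2024). *$\mathrm{BLdim}(\mathcal H)$ is the optimal mistake bound of a deterministic bandit learner on realizable sequences. It is finite if and only if some bandit learner has uniformly sublinear regret on $\mathcal H$. Moreover, $|\{h(x):h\in\mathcal H\}|\le\mathrm{BLdim}(\mathcal H)+1$ for all $x$.*

**Fact A.2** (Alon et al., 2020). *If $\mathcal C\subseteq2^{\mathcal X}$ has finite Littlestone dimension, then so does $\{C\triangle C':C,C'\in\mathcal C\}$.*

## B Remaining Proofs

*Proof of Lemma 5.1.* For $e=(i,j)$ with $i,j\ge1$, put

$$s_e=25\cdot2^{i+j}C_i,\qquad\rho_e=s_e^{-4},\qquad\eta_e=\frac1{s_e^2\sqrt T}.$$

Then $s_e\ge100C_i$ and $\sum_e1/s_e\le1/25$. The *experts* are the finitely many pairs $e$ with $s_e^4\le T$. For these, $\rho_eT\ge1$ and $\eta_e\le\rho_e$.

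**The learner.** Expert $(i,1)$ is alive from the first round. Expert $(i,j+1)$ becomes alive in the round after $(i,j)$ retires. Expert $e=(i,j)$ runs a copy of the learner for $\mathcal H_i$ with horizon $n_e=\lceil\rho_eT\rceil$, and replaces it by a fresh copy after every $n_e$ calls. It has a score $D_e$, initially $0$. Round $t$ proceeds as follows.

1. For each living $e$, let $P_e$ be the law of the prediction that its copy would make if called now. Let $P$ be the mixture of the $P_e$ with weights proportional to $\eta_es_e^{-1}\exp(\eta_eD_e)$. If no expert is alive, let $P$ be a fixed point mass.
2. Independently draw $U_t$, equal to each expert $e$ with probability $\rho_e$, to $0$ with probability $1/2$, and to $\bot$ otherwise. If $U_t$ is a living expert, call its copy. Otherwise draw $\hat y_t$ from $P$.
3. For each living $e$, add to $D_e$ the quantity
$$d_{e,t}=g_t(\hat y_t)\big(\mathbb I[U_t=e]/\rho_e-2\,\mathbb I[U_t=0]\big),$$
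and retire $e$ if $D_e\le-s_e^3\sqrt T$.

Let $a_{e,t}$ and $m_t$ be the means of $g_t$ under $P_e$ and $P$. Conditionally on the past, a living expert satisfies

$$\mathbb Ed_{e,t}=a_{e,t}-m_t,\qquad\eta_ed_{e,t}\le1,\qquad\eta_e^2\,\mathbb Ed_{e,t}^2\le\eta_e^2(1/\rho_e+2)\le2/T.$$

**A potential.** Let $\Phi=\sum_es_e^{-1}\exp(\eta_eD_e)$, summed over all experts. Apply $\exp(x)\le1+x+x^2$, valid for $x\le1$. The first-order terms cancel in expectation by the choice of weights. Hence $(1+2/T)^{-t}\Phi_t$ is a supermartingale, and

$$\mathbb E\Phi_\tau\le\exp(2)/25\le1.\tag{3}$$

**The cost of the calls.** The learner's conditional mean reward is $m_t+\sum_{e\text{ alive}}\rho_e(a_{e,t}-m_t)$. No score falls below $-s_e^3\sqrt T-2$. By optional stopping,

$$\mathbb E\sum_{t\le\tau}\big(m_t-g_t(\hat y_t)\big)=-\sum_e\rho_e\,\mathbb ED_e(\tau)\le2\sqrt T\sum_e\frac1{s_e}\le\sqrt T.\tag{4}$$

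**Comparison with $h\in\mathcal H_i$.** Write $s_j=s_{(i,j)}$. Let $J$ be the least $j$ such that $(i,j)$ has not retired by the end of round $\tau$, where a pair that is not an expert never retires. For an expert $e=(i,j)$, let $\Lambda_j$ be the set of rounds up to $\tau$ in which it is alive, and let $N_j$ count its calls in those rounds. The event $t\in\Lambda_j$ is decided before round $t$, so $\mathbb EN_j\le\rho_eT\Pr[J\ge j]$.

The time at which $e$ becomes alive does not depend on the seeds of its copies, and neither do the $U_t$. Thus Lemma 3.2 applies to each copy, stopped at $\tau$ or at retirement, whichever comes first. It gives

$$\begin{aligned}\rho_e\,\mathbb E\sum_{t\in\Lambda_j}\big(g_t(h)-a_{e,t}\big)&=\mathbb E\sum_{t\in\Lambda_j,\ U_t=e}\big(g_t(h)-g_t(\hat y_t)\big)\\&\le C_i\sqrt{n_e}\ \mathbb E\lceil N_j/n_e\rceil\le2C_i\sqrt{n_e}\,\Pr[J\ge j].\end{aligned}$$

Using $n_e\le2\rho_eT$ and optional stopping for $D_e$, we get

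$$\mathbb E\sum_{t\in\Lambda_j}\big(g_t(h)-m_t\big)\le3C_is_j^2\sqrt T\,\Pr[J\ge j]+\mathbb ED_e(\tau).\tag{5}$$

We have $D_e(\tau)\le-s_j^3\sqrt T$ if $j<J$, and $D_e(\tau)=0$ if $j>J$. If $j=J$, apply $x\le\ln a+\exp(x)/a$ with $x=\eta_eD_e(\tau)$ and $a=s_j^3$ to obtain

$$D_e(\tau)\le\sqrt T\,(3s_j^2\ln s_j+\Phi_\tau).$$

If $(i,J)$ is not an expert, the rounds outside all the sets $\Lambda_j$ contribute at most $T\le s_J^2\sqrt T$.

Put $\psi(s)=3s^2(C_i+\ln s)$. Summing (5), including these leftover rounds, and using $s_{j+1}=2s_j$ gives

$$\mathbb E\sum_{t\le\tau}\big(g_t(h)-m_t\big)\le\sqrt T\ \mathbb E\Big[\psi(s_1)+\sum_{j<J}\big(\psi(2s_j)-s_j^3\big)+\Phi_\tau\Big].$$

For $s\ge100C_i$ we have $4\psi(s)\le\psi(2s)\le s^3$. With (3) and (4), this yields

$$\mathbb ER_h(\tau)\le(s_1^3/4+2)\sqrt T\le s_1^3\sqrt T.\qquad∎$$

## C Examples

*Proof of Proposition 1.3.* Let $\mathbb F$ be the algebraic closure of $\mathbb F_2$, with the discrete topology. Let $V$ be the compact metrizable group of additive maps $\mathbb F\to\mathbb F_2$. It is an $\mathbb F$-vector space under $(av)(b)=v(ab)$, and each scalar acts continuously. Let $\mathcal X=\mathbb F^7\times V$ and $\mathcal Y=\{0,1,2\}$. For $\theta\in V^7$, define

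$$h_\theta(u,v)=\mathbb I[v=\langle u,\theta\rangle],\qquad\langle u,\theta\rangle=\sum_{i=1}^7u_i\theta_i.$$

**Upper bounds.** The positive instances of $h_\theta$ form a $7$-dimensional $\mathbb F$-subspace. Predict $1$ exactly on the span of the earlier positive instances, and $0$ elsewhere. On a realizable sequence the feedback reveals the label, and this rule makes at most $7$ mistakes. So $\mathrm{BLdim}\le7$.

For item 3, take one expert for each set of at most $7$ rounds. In round $t$ it predicts $1$ exactly on the span of the instances from its rounds up to and including $t$, and $0$ elsewhere. On any sequence, some expert agrees with $h_\theta$ throughout. These experts are Borel because $\mathbb F$ is countable. EXP4 has regret $O(\sqrt{KT\log N})$ with $K$ labels and $N$ experts [Auer et al., 2002], which here is $O(\sqrt{T\log T})$. Doubling removes the need to know $T$.

**Hard distributions.** Fix $0\ne v_0\in V$. For $j\ge6$ let $q=2^j$ and $T_j=jq^2$. Define $\mathcal P_{\theta,j}$ as follows. Draw $u\in\mathbb F_q^7$ and $w\in\mathbb F_q$ uniformly and independently, and put $x=(u,\langle u,\theta\rangle+wv_0)$. Draw the label from $\{0,1,2\}$ with probabilities

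$$(0.4,\,0.3,\,0.3)\ \text{ if }h_\theta(x)=0,\qquad(0.4,\,0.5,\,0.1)\ \text{ if }h_\theta(x)=1.$$

On i.i.d. examples, each prediction other than $h_\theta(x_t)$ adds at least $0.1$ to the expected regret. In particular, the expected regret is non-decreasing in time.

Consider a coset $\Gamma=\phi+\mathbb F_q^7v_0$. All $\theta\in\Gamma$ give the same distribution of instances. Writing $\theta=\phi+av_0$ and $x=(u,\langle u,\phi\rangle+w'v_0)$, we have $h_\theta(x)=\mathbb I[w'=\langle u,a\rangle]$. So the variables $h_\theta(x)$, for $\theta\in\Gamma$, are pairwise independent with mean $1/q$.

**Claim.** *Let $\Theta\subseteq\Gamma$ with $|\Theta|\ge q^6$, and draw $\theta$ uniformly from $\Theta$. On $T_j$ examples from $\mathcal P_{\theta,j}$, every learner has expected regret at least $jq/160$ to $h_\theta$.*

To prove the claim, fix the learner's seeds. Call round $t$ a *hit* for $\theta$ if $\hat y_t\ne0$ and $h_\theta(x_t)=1$. Let $S_\theta(t)$ count the hits before round $t$. Let $\mathbb E_0$ refer to the process with the same instances in which labels always have probabilities $(0.4,0.3,0.3)$.

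Let $L_\theta(t)$ be the likelihood ratio of the observations before round $t$, under $\mathcal P_{\theta,j}$, relative to this process. It changes only at hits, and each hit multiplies it by at most $2$. Therefore

$$p_\theta(t):=\frac{L_\theta(t)\,\mathbb I[S_\theta(t)<j]}{|\Theta|}\le\frac q{|\Theta|}.$$

Let $E_t$ be the event that $S_\theta(t)<j$ for the true $\theta$. Since $x_t$ is independent of the past, Cauchy–Schwarz and pairwise independence give

$$\begin{aligned}\Pr[E_t,\ t\text{ is a hit}]-\frac1q\Pr[E_t,\ \hat y_t\ne0]&=\mathbb E_0\Big[\mathbb I[\hat y_t\ne0]\sum_{\theta\in\Theta}p_\theta(t)\Big(h_\theta(x_t)-\frac1q\Big)\Big]\\&\le\sqrt{|\Theta|\cdot\frac{q^2}{|\Theta|^2}\cdot\frac1q}\ \le\ q^{-5/2}.\end{aligned}$$

Let $S$ be the total number of hits, and let $F$ count the rounds with $\hat y_t\ne0$ and $h_\theta(x_t)=0$. Summing over $t\le T_j$ gives

$$\mathbb E\min(S,j)\le\frac{\mathbb EF+j}q+\frac j{\sqrt q}.$$

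If $\Pr[S\ge j]\ge1/2$, then $\mathbb EF\ge jq/4$, because $q\ge64$.

Otherwise, let $M$ count the rounds with $h_\theta(x_t)=1$. It is binomial with mean $jq$, so $\Pr[M\ge jq/2]\ge3/4$ by Chebyshev's inequality. With probability at least $1/4$, the learner then predicts $0$ in $M-S\ge jq/4$ of these rounds.

In both cases the learner disagrees with $h_\theta$ at least $jq/16$ times in expectation. This proves the claim.

**Items 1 and 2.** Fix a learner. Let $\Theta_j\subseteq V^7$ consist of those $\theta$ for which its expected regret to $h_\theta$, on $T_j$ examples from $\mathcal P_{\theta,j}$, is less than $jq/160$. By the claim, $\Theta_j$ contains fewer than $q^6$ of the $q^7$ points of each coset.

For $T_j\le T<T_{j+1}$ we have $T\le8jq^2$ and $\log T\le4j$, so $\sqrt{T\log T}\le6jq$. Some fixed sequence does at least as badly as the random one. Hence every $\theta\notin\Theta_j$ satisfies

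$$\mathrm{regret}(h_\theta,T)\ge jq/160\ge10^{-3}\sqrt{T\log T}.$$

This proves item 1.

If the learner is measurable, then $\Theta_j$ is Haar measurable. Averaging over the $q^7$ translates shows that its measure is at most $1/q=2^{-j}$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many $\Theta_j$. This proves item 2. ∎

*Proof of Proposition 1.4.* Let $\mathcal X=\mathbb R/\mathbb Z$ and $\mathcal Y=(\mathbb Q/\mathbb Z)\cup\{\star\}$. For $\theta\in\mathbb R/\mathbb Z$, let $h_\theta(x)=\theta-x$ if this difference is rational, and $h_\theta(x)=\star$ otherwise.

Let $W$ be a Vitali set. The classes $\{h_\theta:\theta\in W+r\}$, for $r\in\mathbb Q/\mathbb Z$, cover the whole class. In each of them, predict $\star$ until the first mistake. The instance on which it occurs determines $\theta$. So each of these classes has bandit Littlestone dimension at most $1$.

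Now fix a measurable learner. Draw $\theta$ uniformly, and independently draw $r$ uniformly from $T^2$ fixed elements of $\mathbb Q/\mathbb Z$. Repeat the example $(\theta-r,r)$, which $h_\theta$ labels correctly, $T$ times. The instance is independent of $r$, so the learner is ever right with probability at most $1/T$.

By Markov's inequality, $\mathrm{regret}(h_\theta,T)\ge T/2$ for all $\theta$ outside a set of measure at most $2/T$. Applying Borel–Cantelli along $T=2^j$ shows that, for almost every $\theta$, the regret is not $o(T)$. ∎
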